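# The Controllability Volume of a Fixed Local Controller: Near-Optimality of Linear Control and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conger, Lin, Wierman and Mazumdar measure the controllability of a constrained network by a volume, and allow the closed-loop map to be chosen anew for each initial state. This paper studies the largest volume that one fixed, possibly nonlinear, controller can achieve. We consider well-conditioned, locally reachable systems with bounded horizon and node dimension, on graphs of subexponential growth. Suppose every active input sees a radius $\rho$ above a threshold that does not depend on the number $N$ of states. Then a linear controller attains the optimal volume up to a factor $1+Ce^{-c\rho}$, uniformly in $N$, and a local algorithm approximates its log-volume per state to any accuracy. The growth condition is sharp. Under every exponential growth bound there are such systems, with arbitrarily large radius, in which nonlinear controllers gain a factor $\exp(N^{c})$. Without uniform conditioning, the order at which the optimal volume vanishes with an actuator gain is undecidable, already for horizon and radius one.

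## 1 Introduction

A designer who places actuators and communication links in a large network needs a way to compare architectures before the control task is known. For centralized systems, a standard choice is the volume of states that one unit of energy can remove, which is given by the controllability Gramian. Conger, Lin, Wierman and Mazumdar [1] extend this volume to locality, communication and actuation constraints through system level synthesis (SLS) [2]. They obtain a closed form and, building on Li and Amo Alonso [3], a condition under which the constraints cost nothing.

As [1] points out, its closed-loop map is selected after the whole initial state is known. Deployed hardware must instead follow one rule for all initial states. Three questions follow. How much volume can such a rule achieve? Can it be taken linear? Can the volume be computed in a distributed way, as [1] asks for its own measure?

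Existing tools do not settle these questions. Linear strategies are optimal in static teams with quadratic, risk-averse exponential, or minimax costs [4–6], but those costs are convex in the strategy and maximizing a volume is not a convex problem. Even among linear controllers, it has the form of the likelihood problem for seemingly unrelated regressions, which can have several local optima [7]. Spatial decay results [8–10] compare local controllers with the centralized one. The closest is that of Zhou and Matias [10], who bound the LQR loss per node of exactly localized SLS. For a volume, a per-node bound of that kind leaves an undetermined factor $\exp(Ne^{-c\rho})$.

**Contributions.** We define the volume of a fixed controller (Section 3) and prove three results.

- **Theorem 1** treats regular systems (Definition 2) on graphs of subexponential growth. Above a size-independent radius, it determines the optimum over all measurable controllers within a factor $1+Ce^{-c\rho}$ that does not depend on $N$, and it gives a local algorithm. The main tool is a global optimality certificate derived from a Brascamp–Lieb inequality on the sphere.
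- **Theorem 2** shows that this near-optimality of linear control fails, for some regular systems, under every exponential growth bound.
- **Theorem 3** shows that the weak-actuator asymptotics of the optimum are undecidable in general. It uses a theorem of Yashfe [11].

**Notation.** States and inputs are located at the nodes of a finite undirected graph, and $d(i,j)$ is the distance between the nodes of two coordinates. A matrix has *range* $w$ if its entries vanish at distance greater than $w$. A graph has *growth* $g$ if every ball of radius $s$ has at most $g(s)$ nodes, where $g$ is nondecreasing. The growth is *subexponential* if $\log g(s)=o(s)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Volume is normalized so that the unit ball has volume one. The positive constants $C,c$ may change from line to line.

## 2 Motivation & Background

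### 2.1 Classical Controllability

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^N,\quad N\ge2,$$
where $A$ and $B$ have range 1. The inputs are active at times $\tau\le t<T$ and are stacked in a vector $\mathbf u$. Let $F=A^T$ be the $T$-th power of $A$. Then
$$x(T)=Fx_0+D\mathbf u,\qquad D=[A^{T-1-\tau}B\ \cdots\ B].$$
We assume that $A$ and the Gramian $W=DD^\top$ are invertible. The least-energy input that gives $x(T)=0$ is $Kx_0$, where $K=-D^\top W^{-1}F$. Put $H_0=K^\top K$ and $\Sigma=H_0^{-1}$. The centralized volume is
$$Y_0=\operatorname{vol}\{Fx_0:\|Kx_0\|\le1\}=\sqrt{\det W}.$$

### 2.2 System Level Synthesis

SLS writes $\mathbf u=\Phi x_0$ and imposes sparsity on $\Phi$ and on the resulting state response. The measure of [1] is
$$Y_c=\operatorname{vol}\Big\{Fx_0:\min_\Phi\|\Phi x_0\|\le1\Big\},$$
where $\Phi$ ranges over the admissible maps with $D\Phi=-F$. It is the volume of a union of ellipsoids, one for each admissible map.

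## 3 Constrained Systems

We use the three constraints of [1], stated for nodes that may carry several states.

- **Actuation delay** $\tau$: inputs vanish before time $\tau$.
- **Communication speed** $v\ge1$: the influence of an initial state travels at most $vt$ hops by time $t$.
- **Locality** $r$: that influence never travels more than $r$ hops.

Put $r_t=\min(r,vt)$, with $r_t=r$ if the speed is unconstrained. The *effective radius* is $\rho=r_\tau$. The largest radius $R=r_{T-1}$ is assumed finite. If $\rho>0$, then $R\le T\rho$.

**Definition 1.** A *controller* is a Borel map $\gamma:x_0\mapsto\mathbf u$ with two properties. It gives $x(T)=0$ for every $x_0$. Each entry of $u(t)$ and $x(t)$ depends only on the entries of $x_0$ within distance $r_t$. Its volume is
$$Y(\gamma)=\operatorname{vol}\{Fx_0:\|\gamma(x_0)\|\le1\}.$$
Let $Y_\star$ be the supremum of $Y$ over all controllers, and $Y_{\rm lin}$ the supremum over linear ones.

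The linear controllers are the admissible SLS maps. For such a map, the columns of $E=\Phi-K$ lie in $\ker D$, which is orthogonal to the range of $K$. Hence $\Phi^\top\Phi=H_0+E^\top E$, and
$$Y(\Phi)=\frac{|\det F|}{\sqrt{\det\Phi^\top\Phi}},\qquad \log\frac{Y_0}{Y(\Phi)}=\frac12\log\det(I+E\Sigma E^\top).\tag{1}$$

**Definition 2.** A system on a connected graph is *$L$-regular* if the following hold.

1. $T\le L$, and each node has between 1 and $L$ states and at most $L$ inputs.
2. $\|A\|,\|A^{-1}\|,\|B\|\le L$.
3. (Local reachability) $D$ has a right inverse $G$ of range $L$ with $\|G\|\le L$.

For such a system, the spectra of $W$, $H_0$ and $F^\top F$ lie in $[1/\Lambda,\Lambda]$ for some $\Lambda\ge2$ that depends only on $L$.

**Example 1 (Swing equations).** In the power grid model of [1], each node has an angle, a frequency and one actuator. The matrix $[AB\ \ B]$ is block diagonal over the nodes, with invertible $2\times2$ blocks. Thus $G$ can be taken of range 0 when $T-\tau\ge2$. Suppose the horizon and all parameters are bounded, and the fixed time step is small enough that $\|A-I\|\le1/2$. Then these systems are regular, uniformly in the size of the grid.

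**Example 2 (Ring).** On a ring, let $A$ be circulant with symbol $\alpha(\omega)=1+\frac12\cos\omega$, and take $B=I$, $T=2$, $\tau=0$, with only a locality constraint. The system is regular with $G=[0;I]$. The first block of $K$ has symbol $-\alpha^3/(1+\alpha^2)$, which is not a trigonometric polynomial. For fixed $r$, the distance of each column of $K$ from the admissible columns therefore stays bounded below as $N\to\infty$.

## 4 Results

We first order the four volumes and prove the optimality certificate. Theorem 1 then constructs a controller that satisfies the certificate. Theorems 2 and 3 show what happens when the hypotheses are removed.

### 4.1 Connection to Classical Methods

For a state coordinate $i$, let $V_i$ be the space of all $\mathbf u\in\ker D$ such that $u(t)$, and the state $x(t)$ produced from $x_0=0$, vanish farther than $r_t$ from $i$.

**Lemma 1.** *If $\gamma,\gamma'$ are controllers and $f=\gamma-\gamma'$, then $f(x)\in\ker D$ and $f(x+se_i)-f(x)\in V_i$ for all $x,s,i$. If a controller exists, the linear controllers are the matrices with $\Phi e_i\in\omega_i+V_i$, for some fixed vectors $\omega_i$.*

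*Proof.* The difference of the two trajectories from $x$ starts and ends at zero. Changing $x[i]$ alters it only within distance $r_t$ of $i$ at time $t$. This proves the first claim. For the second, take $\omega_i=\gamma(e_i)-\gamma(0)$. This input steers $e_i$ to zero within the allowed region. ∎

This column description is the one used in [1, Algorithm 1].

**Proposition 1.** *If a controller exists, then $Y_{\rm lin}\le Y_\star\le Y_c\le Y_0$. If also $\sum_iV_i=\ker D$, then $Y_c=Y_0$.*

*Proof.* Let $\Phi$ be a linear controller and let $P$ project onto $(\sum_iV_i)^\perp$. As observed in [1], the minimum in $Y_c$ equals $\|P\Phi x\|$ when no entry of $x$ is zero. This is at least $\|Kx\|$, with equality if $\sum_iV_i=\ker D$.

By Lemma 1, any controller satisfies $\gamma(x)-\Phi x-\gamma(0)\in\sum_iV_i$. Thus $\|\gamma(x)\|\ge\|P\Phi x+P\gamma(0)\|\ge\|P\Phi(x-a)\|$ for some fixed $a$. So $Y(\gamma)\le Y_c$. ∎

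### 4.2 Certifying a Linear Controller

We use an inequality of Barthe, Cordero-Erausquin and Maurey [12], which extends one of Carlen, Lieb and Loss. We quote it from [13, Section 3.1]. Let $\hat P_a$ be orthogonal projections and $c_a>0$, with $\sum_ac_a\hat P_a\preceq I$. If $z$ is uniform on a centered sphere and each $f_a\ge0$ is a measurable function of $\hat P_az$, then
$$\mathbb E\prod_af_a^{c_a/2}\le\prod_a(\mathbb Ef_a)^{c_a/2}.\tag{2}$$

**Lemma 2.** *For finitely many indices $a$, let $P_a$ be an orthogonal projection of rank at most $b$ on $\mathbb R^N$, let $P_a\eta_a=0$, and let $\varphi_a$ be a Borel function of $P_az$. Suppose*
$$\sum_a\big(\|\eta_a\|^2P_a+\eta_a\eta_a^\top\big)\preceq\theta I,\qquad 0<\delta:=2(b+1)\theta\le\tfrac14 .$$
*Put $Q(z)=\sum_a(2\varphi_a\langle\eta_a,z\rangle-\varphi_a^2)$. Then $\operatorname{vol}\{z:\|z\|^2-Q(z)\le1\}\le1+2\delta$.*

*Proof.* Dropping the terms with $\eta_a=0$ only increases $Q$. Let $\hat P_a$ project onto $\operatorname{ran}P_a+\mathbb R\eta_a$, and put $c_a=\|\eta_a\|^2/\theta$. Then $\sum_ac_a\hat P_a\preceq I$.

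Let $z$ be uniform on the sphere $\|z\|^2=t$, and set
$$\kappa=\frac{N}{2\delta t},\qquad \pi_a=\frac{2\kappa}{c_a},\qquad f_a=\exp\big(\pi_a(2\varphi_a\langle\eta_a,z\rangle-\varphi_a^2)\big).$$
Given $P_az$, the vector $z-P_az$ is uniform on a sphere of squared radius at most $t$ in $\ker P_a$. This space has dimension $m\ge\max(1,N-b)\ge N/(b+1)$. A coordinate $\omega$ of a uniform unit vector in $\mathbb R^m$ satisfies $\mathbb Ee^{s\omega}\le e^{s^2/2m}$, by comparison of even moments with those of a Gaussian. Therefore
$$\mathbb E[f_a\mid P_az]\le\exp\Big(\pi_a\varphi_a^2\Big(\frac{2\pi_a\|\eta_a\|^2t}{m}-1\Big)\Big)\le1,$$
because $2\pi_a\|\eta_a\|^2t/m=4\kappa\theta t/m\le1$.

Now (2) gives $\mathbb Ee^{\kappa Q}\le1$, so $\mathbb P(Q\ge t-1)\le e^{-\kappa(t-1)}$. Also $Q\le\sum_a\langle\eta_a,z\rangle^2\le t/8$, so only $t\le8/7$ contributes to the volume. Integrating over spheres and using $t^{N/2-1}\le e^{N(t-1)/2}$, the volume is at most
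$$1+\int_1^\infty\frac N2\exp\Big(-\frac N2(t-1)\Big(\frac7{8\delta}-1\Big)\Big)dt=1+\frac{8\delta}{7-8\delta}\le1+2\delta.\qquad∎$$

**Proposition 2 (Certificate).** *Suppose at most $b$ entries of $x_0$ and $\mathbf u$ lie within distance $2R$ of any node. Let $\Phi$ be a linear controller, and put $H=\Phi^\top\Phi$ and $M=(\Phi-K)H^{-1}$. Assume the stationarity condition*
$$\Phi H^{-1}e_i\perp V_i\quad\text{for all }i,\tag{3}$$
*and assume that $\bar\delta:=56\,b^3\|H\|^2\|H^{-1}\|\|M\|^2\le1/4$. Then*
$$Y(\Phi)=Y_{\rm lin}\le Y_\star\le(1+2\bar\delta)\,Y(\Phi).$$

*Proof.* If $M=0$, then $\Phi=K$ and Proposition 1 applies. Otherwise let $\gamma$ be any controller. Put $f=\gamma(x)-\Phi x$ and $z=H^{1/2}x$. Since $K^\top f=0$,
$$\|\gamma(x)\|^2=\|z\|^2+2\langle MH^{1/2}z,f\rangle+\|f\|^2.\tag{4}$$

*Splitting the cross term.* Write $M=M'+M''$, where $M'$ keeps the entries $M[q,i]$ with $d(q,i)\le R$. Each row of $M'$ has at most $b$ nonzero entries, and each column has norm at most $\|M\|$. Cauchy–Schwarz gives $\|M'\|\le\mu:=\sqrt b\,\|M\|$.

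The entry $f[q]$ depends only on the coordinates of $x$ in $J_q=\{j:d(q,j)\le R\}$. Hence $(M''^\top f)[i]$ does not depend on $x[i]$. By (3) we have $Me_i\perp V_i$, so Lemma 1 shows that $(M^\top f)[i]$ does not depend on $x[i]$ either. It follows that $\psi_i=(M'^\top f)[i]$ depends only on the coordinates in $J_i=\{j\ne i:d(i,j)\le2R\}$.

We apply Lemma 2 with one index for each state $i$ and one for each input entry $q$:
$$\varphi_i=\frac{\psi_i}{\sqrt2\mu},\quad\eta_i=-\sqrt2\mu H^{1/2}e_i,\qquad \varphi_q=\frac{f[q]}{\sqrt2},\quad\eta_q=-\sqrt2H^{1/2}M''^\top e_q .$$
Let $P_a$ project onto the span of $\{H^{-1/2}e_j:j\in J_a\}$. Since $x[j]=\langle H^{-1/2}e_j,z\rangle$, each $\varphi_a$ is a function of $P_az$. The definitions of $J_i$, $J_q$ and $M''$ give $P_a\eta_a=0$. Finally $\sum_a\varphi_a^2\le\|f\|^2$, so (4) yields
$$\|\gamma(x)\|^2\ge\|z\|^2-Q(z).$$

*Bounding the overlap.* Put $\sigma=\|M\|^2\|H\|$ and $\chi=\|H\|\|H^{-1}\|$. The Gram matrix of the vectors spanning $\operatorname{ran}P_a$ is at least $\|H\|^{-1}I$, so
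$$P_a\preceq\|H\|\sum_{j\in J_a}H^{-1/2}e_je_j^\top H^{-1/2}.$$
We have $\|\eta_i\|^2\le2b\sigma$ and $\|\eta_q\|^2\le2\sigma$. Each $j$ lies in at most $b$ sets of either type. Thus $\sum_a\|\eta_a\|^2P_a\preceq4\chi b^2\sigma I$. Since $\|M''\|\le2\mu$, we also have $\sum_a\eta_a\eta_a^\top\preceq10b\sigma I$.

Lemma 2 therefore applies with $\theta=14\chi b^2\sigma$ and $\delta\le\bar\delta$. Changing variables back to $Fx$ gives $Y(\gamma)\le(1+2\bar\delta)Y(\Phi)$.

*Exact optimality among linear controllers.* The hypotheses hold, with the same constants, for $k$ disjoint copies of the system. For any linear controller $\Phi'$, formula (1) then gives $Y(\Phi')^k\le(1+2\bar\delta)Y(\Phi)^k$. Let $k\to\infty$. ∎

### 4.3 Computing Controllability for a Fixed Controller

Let $\mathcal P$ project column $i$ of a matrix orthogonally onto $V_i$, for every $i$, and let $\mathcal V$ be the range of $\mathcal P$. Define
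$$p_k(X)=\frac1{2\Lambda}\sum_{j=0}^{k-1}\Big(I-\frac X{2\Lambda}\Big)^j,\qquad l_k(X)=-\sum_{j=1}^k\frac1j\Big(I-\frac X{2\Lambda}\Big)^j .$$
For symmetric $X$ with spectrum in $[1/\Lambda,2\Lambda]$, these polynomials approximate $X^{-1}$ and $\log(X/2\Lambda)$ within $Ce^{-ck}$.

> **Algorithm 1** (Local computation of the volume)
>
> 1. Set $K'=-D^\top p_j(W)F$, with $j=\lfloor\rho/2L\rfloor-2$.
> 2. Set $\Psi=K'-G(DK'+F)$ and $\Phi\leftarrow\Psi$.
> 3. Repeat $k$ times: $\Phi\leftarrow\Phi-\Lambda^{-1}\mathcal P\big(\Phi\,p_k(\Phi^\top\Phi)\big)$.
> 4. At state $i$, return $\lambda_i=\frac12\big(l_k(F^\top F)-l_k(\Phi^\top\Phi)\big)[i,i]$.

Steps 1 and 2 approximate the centralized map locally and then repair the terminal constraint, in the spirit of [9, 10]. Step 3 is an approximate projected gradient descent on the log-determinant.

**Theorem 1.** *Fix $L$ and a subexponential $g$. There are $\rho_0,C,c>0$, depending only on $L$ and $g$, such that the following hold for every $L$-regular system of growth $g$ with effective radius $\rho\ge\rho_0$.*

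*(a) There is a linear controller $\Phi_\star$ with*
$$Y(\Phi_\star)=Y_{\rm lin}\le Y_\star\le(1+Ce^{-c\rho})\,Y(\Phi_\star).$$

*(b) For every integer $k\ge\rho$, the output $\lambda_i$ of Algorithm 1 depends only on the entries of $A,B,G$ within distance $Ck^2\rho$ of $i$, and*
$$\Big|\frac1N\sum_i\lambda_i-\frac1N\log Y_{\rm lin}\Big|\le Ce^{-ck}.$$

*(c) We have $Y_c=Y_0$, whereas $c\,\mathcal E\le\log(Y_0/Y_{\rm lin})\le C\mathcal E$, where*
$$\mathcal E=\sum_i\operatorname{dist}(Ke_i,\omega_i+V_i)^2\le CNe^{-c\rho}.$$

In Example 2 with fixed $r\ge\rho_0$, the quantity $\mathcal E$ grows linearly in $N$. There $Y_c$ exceeds the volume of every fixed controller by a factor exponential in $N$, while $Y(\Phi_\star)$ stays within $1+Ce^{-cr}$ of the optimum.

The proof needs a norm in which the iteration contracts uniformly in $N$. Let $|X|_\infty$ be the largest column norm of $X$. Then $|\mathcal PX|_\infty\le\|X\|$. With $b$ as in Proposition 2, we also have $\|\Delta\|\le\sqrt b\,|\Delta|_\infty$ for $\Delta\in\mathcal V$.

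**Lemma 3.** *For an $L$-regular system of subexponential growth $g$, let $\mathcal R\Delta=\mathcal P(\Delta(I-\Sigma/\Lambda))$. There is a norm $|\cdot|_*$ on $\mathcal V$ such that*
$$|\Delta|_\infty\le|\Delta|_*\le C|\Delta|_\infty,\qquad|\mathcal R\Delta|_*\le\vartheta|\Delta|_*,$$
*where $C$ and $\vartheta<1$ depend only on $L$ and $g$.*

The proof is in Appendix A.

*Proof of Theorem 1. Initialization.* We have $D\Psi=-F$ and $\Psi-K=(I-GD)(K'-K)$. Hence $\|\Psi-K\|\le\epsilon:=Ce^{-c\rho}$. The matrix $\Psi$ has range $2Lj+2L$, and its state responses have range $2Lj+3L\le\rho$. For $t\le\tau$ the state response is $A^t$, of range $t\le r_t$. So $\Psi$ is a controller.

We may take $b\le Cg(2L\rho)=e^{o(\rho)}$. Every fixed power of $b$, multiplied by $\sqrt\epsilon$, is therefore exponentially small in $\rho$.

*A stationary point.* Write $\Phi=\Psi+\Delta$ with $\Delta\in\mathcal V$, and put $E=\Phi-K$. Condition (3) says that $\Delta$ is a fixed point of
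$$\mathcal T(\Delta)=\Delta-\Lambda^{-1}\mathcal P\big(\Phi(\Phi^\top\Phi)^{-1}\big).$$
Since $\mathcal P(KX)=0$ for every $X$,
$$\mathcal T(\Delta)=\mathcal R\Delta-\Lambda^{-1}\mathcal P\big((\Psi-K)\Sigma+\mathcal N(E)\big),\qquad \mathcal N(E)=-E\Sigma E^\top E(H_0+E^\top E)^{-1}.$$
On $\{\|E\|\le s\}$ with $s\le1$, the map $\mathcal N$ is $Cs^2$-Lipschitz in operator norm.

On the ball $\mathcal B=\{|\Delta|_*\le\sqrt\epsilon\}$ we have $\|E\|\le2\sqrt{b\epsilon}\le1$. So $\mathcal T$ has Lipschitz constant at most $\vartheta+Cb^{3/2}\epsilon$ on $\mathcal B$. This is at most $\vartheta'=(1+\vartheta)/2$ once $\rho_0$ is large. Also $|\mathcal T(0)|_*\le C\epsilon$. Thus $\mathcal T$ maps $\mathcal B$ into itself and has a fixed point there, which defines $\Phi_\star$.

For this controller $\bar\delta\le Cb^4\epsilon\le Ce^{-c\rho}$. Proposition 2 proves (a).

*The algorithm.* On $\mathcal B$, one pass of Step 3 differs from $\mathcal T$ by
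$$\Lambda^{-1}\mathcal P\big(E[(\Phi^\top\Phi)^{-1}-p_k(\Phi^\top\Phi)]\big),$$
which has $|\cdot|_*$-norm at most $C\sqrt{b\epsilon}\,e^{-ck}$. For $k\ge\rho\ge\rho_0$, this error plus $|\mathcal T(0)|_*$ is at most $(1-\vartheta')\sqrt\epsilon$. The iterates therefore stay in $\mathcal B$. After $k$ passes,
$$\|\Phi-\Phi_\star\|\le\sqrt b\,\big(\vartheta'^k\sqrt\epsilon+C\sqrt{b\epsilon}\,e^{-ck}\big)\le Ce^{-ck}.$$
The accuracy in (b) follows from
$$\log Y(\Phi)=\tfrac12\operatorname{tr}\big(\log F^\top F-\log\Phi^\top\Phi\big).$$
The space $V_i$ is determined by the system within distance $R+T$ of $i$. Each pass, and Step 4, uses only columns within distance $2Rk$ of the column being processed. Since $R\le L\rho$, this gives the stated locality.

*The loss.* The columns of $I-GD$ span $\ker D$. Each of them, together with its state trajectory, is supported within distance $3L$ of a node, so it lies in some $V_i$. Proposition 1 gives $Y_c=Y_0$.

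By (1), $\log(Y_0/Y(\Phi))\le C\|E\|_F^2$ for every linear controller. The reverse bound $\log(Y_0/Y(\Phi))\ge c\|E\|_F^2$ holds when $\|E\|\le1$, and in particular for $\Phi_\star$. Finally $\mathcal E=\min_\Phi\|E\|_F^2\le N\epsilon^2$. This proves (c). ∎

### 4.4 Failure of Linear Control Under Exponential Growth

**Theorem 2.** *For every $\beta>0$ there are $L$ and a sequence of $L$-regular systems of growth $g(t)=Le^{\beta t}$, with $T=1$ and only a locality constraint of radius $r\to\infty$, such that*
$$\log\frac{Y_0}{Y_{\rm lin}}\ge N^{1/4000}\Big(1+\log\frac{Y_0}{Y_\star}\Big).$$
*In particular, $Y_\star/Y_{\rm lin}\ge\exp(N^{1/4000})$.*

The nonlinear controller will be efficient only on initial states whose digits satisfy fixed parity checks. On those states, each actuator can infer a coordinate that it cannot see. This is a guessing game in the sense of Riis [14]. The idea of exploiting a difference between ranks over two fields comes from the work of Lubetzky and Stav on index coding [15].

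We need two lemmas, proved in Appendices B and C.

**Lemma 4.** *Consider $n$ points and a family of lines with $q$ points each. Suppose every point lies on $k$ lines, and two points share at most one line. For each line $\ell$, let $X_\ell\succeq0$ be a real $n\times n$ matrix supported on $\ell\times\ell$, with $X_\ell[p,p]\ge1$ for $p\in\ell$. Then at most $8n\sqrt{q/k}$ eigenvalues of $k^{-1}\sum_\ell X_\ell$ are below $1/2$.*

**Lemma 5.** *Let $\mathbb F$ be the field with $q=2^s$ elements, where $s\ge2$. The $\mathbb F$-linear map that sends a function $\mathbb F^3\to\mathbb F$ to its sums over all lines has rank at most $2q^{3-1/100}$.*

Lemma 4 is a spectral form of the design-matrix rank bounds of [16, 17], and it needs no upper bound on the entries. Lemma 5 is a case of the lifted-code estimate of Guo, Kopparty and Sudan [18].

*Proof of Theorem 2.* Constants in this proof may depend on $\beta$ but not on $s$, and $s$ is large.

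*The graph.* Take the $n=q^3$ points of $\mathbb F^3$ and the lines whose direction has first coordinate 1. Each point lies on $k=q^2$ of these lines. A *flag* is a pair $f=(p,\ell)$ with $p\in\ell$. Put $h=\lceil1/\beta\rceil$ and $r=12sh$.

Make each point and each flag the root of its own complete binary tree of depth $3s$, and subdivide every tree edge into $h$ edges. For each flag $f=(p,\ell)$ and each $p'\in\ell$, join an unused leaf of the tree of $p'$ to an unused leaf of the tree of $f$ by a new path. Give this path length $6sh+1$ if $p'=p$, and length $6sh-1$ otherwise. Each tree has $q^3$ leaves, which is enough.

Any other route from a point to a flag uses at least three new paths, so it is longer than $r$. Thus the points within distance $r$ of $(p,\ell)$ are exactly those of $\ell\setminus\{p\}$, and they are at distance $r-1$.

The graph is connected and has degree at most 3. Vertices of degree 3 are at least $h$ apart. A ball of radius $t$ therefore has at most $6(t+1)2^{t/h}\le Le^{\beta t}$ nodes.

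*The system.* For each point $p$, the $k$ routes of length $r+1$ from $p$ to its own flags form a tree rooted at $p$. These trees are disjoint, and the words parent, child and ancestor will refer to them. Let $k_j$ be the number of flags at or below $j$. Define a matrix $U$, indexed by all nodes, by $U[j',j]=\sqrt{k_{j'}/k_j}$ when $j'$ is a child of $j$, and by zero otherwise. Then $U^\top U$ is diagonal with entries in $\{0,1\}$.

Choose $a$ so large that $\theta=a/(a+2)$ satisfies $\theta^{24h}\ge2^{-1/200}$. Set
$$S=(a+2)I-aU,\qquad Z=\sqrt{a(a+2)}\,(I-U),\qquad J=\big((2a+3)I-2aU^\top U\big)^{1/2}.$$
Expanding gives $I+J^2+Z^\top Z=S^\top S$. With state $x=(\xi,\zeta)$ and input $(y,w)$, let
$$x(1)=Ax+B_1y+w,\qquad A=\begin{bmatrix}-J^{-1}S^\top&-J^{-1}Z^\top\\0&I\end{bmatrix},\quad B_1=\begin{bmatrix}J\\Z\end{bmatrix}.$$
Locate $\xi[j]$ and $y[j]$ at $j$. Locate $\zeta[j]$ at the parent of $j$, or at $j$ if it has no parent. Each entry of $w$ is located with the state it drives.

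The matrices $A$ and $B_1$ have range 1, and the system is $L$-regular with $G=[0;I]$. Its dimension satisfies $nk\le N\le q^{10}$. Since $B_1^\top A=[-S^\top\ \ 0]$, the centralized input has
$$y^*=S^{-1}\xi=(a+2)^{-1}\sum_{m\ge0}\theta^mU^m\xi .$$
Thus $y^*[j]$ depends only on $\xi$ at $j$ and its ancestors. The only violation of locality in $y^*$ occurs at a flag $(p,\ell)$, which needs $\xi[p]$ with coefficient
$$\mu=\frac{\theta^{r+1}}{(a+2)\sqrt k}.$$
By the choice of $a$, we have $k\mu^2\ge cq^{-1/200}$.

*Linear controllers.* Let $E_1$ be the submatrix of $\Phi-K$ with rows $y[f]$ for flags and columns $\xi[p]$ for points. Its row $(p,\ell)$ is supported on $\ell$ and equals $-\mu$ at $p$. Hence $E_1^\top E_1=\mu^2\sum_\ell X_\ell$, with $X_\ell$ as in Lemma 4.

So at least $n/2$ singular values of $E_1$, and therefore of $\Phi-K$, have square at least $k\mu^2/2$. By (1),
$$\log(Y_0/Y_{\rm lin})\ge c\,nq^{-1/200}.\tag{5}$$

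*A nonlinear controller.* The ellipsoid $\{\|Kx\|\le1-1/N\}$ has at least a quarter of the volume of $\{\|Kx\|\le1\}$. On it, $|\xi[p]|\le\sqrt\Lambda$. Split $[-\sqrt\Lambda,\sqrt\Lambda]$ into $q^{20}\ge N^2$ equal cells labelled by $\mathbb F^{20}$, and give values outside this interval the label zero.

For each line $\ell$, let $\sigma_\ell(x)$ be the sum of the labels of $\xi[p]$ over $p\in\ell$. By Lemma 5, the vector $\sigma(x)$ takes at most $q^{40nq^{-1/100}}$ values. Fix a value $\bar\sigma$ whose preimage $\Omega$ in the ellipsoid has the largest volume.

At a flag $f=(p,\ell)$, subtract from $\bar\sigma_\ell$ the labels of the other points of $\ell$. Let $\hat\xi_f$ be the center of the cell with the resulting label, and use
$$y[f]=y^*[f]-\mu\,\xi[p]+\mu\,\hat\xi_f .$$
The dependence on $\xi[p]$ cancels. At all other nodes use $y^*$, and set $w=-Ax-B_1y$.

To see that this is a controller, it remains to check the locality of $w$. An entry of $w$ at node $j$ uses neighboring states, $y[j]$, and the values of $y$ at the children of $j$. These depend only on states within distance $r$ of $j$, because a non-flag node has depth at most $r$ and the points used by a flag are at distance $r-1$ from it.

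On $\Omega$ every inferred label is correct. There $\|\gamma(x)-Kx\|\le C\sqrt{nk}\,N^{-2}\le1/N$, so $\|\gamma(x)\|\le1$. Consequently
$$\log(Y_0/Y_\star)\le\log4+40\,nq^{-1/100}\log q.\tag{6}$$
By (5) and (6), the ratio in the theorem is at least $cq^{1/200}/\log q\ge q^{1/400}\ge N^{1/4000}$. ∎

### 4.5 Weak Actuators

We now drop uniform conditioning and let some actuators have a small gain $\epsilon$.

**Theorem 3.** *Consider systems with $T=r=1$, $\tau=0$, no speed constraint, and $B=B_0+\epsilon B'$, where $A,B_0,B'$ have entries in $\{0,\pm1\}$. No algorithm decides, given such a system and an integer $e$, whether*
$$\limsup_{M\to\infty}\ \log_MY_\star\big|_{\epsilon=1/M}=e .$$

In contrast, $Y_0$ and $Y_{\rm lin}$ are explicitly semialgebraic in $\epsilon$, so the same question about them is decidable by quantifier elimination.

A function $h:2^{[m]}\to\mathbb Z_{\ge0}$ is *almost entropic* if it is a limit of joint entropy functions $I\mapsto\mathsf H(X_I)$ of finitely valued random variables. Yashfe [11, Theorem 1] proved that this property is undecidable. The real-valued functions that are such limits form a closed convex cone [19]. Encoding entropy functions by functional dependencies, as we do below, is familiar from network coding [20].

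*Proof. From codes to systems.* Take $n$ variables and a list of requirements $a=(p_a,J_a)$, where $J_a\subset[n]$ and $p_a\notin J_a$. A *code* is a subset of $[M]^n$ on which the coordinates in $J_a$ determine coordinate $p_a$, for every $a$. Let $\Gamma(M)$ be the largest size of a code.

Create a node for each variable and two nodes $a,a'$ for each requirement. Join $a$ to the nodes in $J_a$. Join $a'$ to $a$, to $p_a$, and to the nodes in $J_a$. Locate $\xi[p],u[p]$ at $p$, the input $y_a$ at $a$, and $\zeta_a,w_a$ at $a'$. The dynamics are
$$\xi^+=\xi+u,\qquad\zeta_a^+=\zeta_a+\xi[p_a]-y_a+\epsilon w_a .$$
Here $\det A=1$. A controller is exactly a choice of Borel functions $y_a(\zeta_a,\xi[J_a])$, and its energy is
$$\|\xi\|^2+\|y\|^2+\epsilon^{-2}\sum_a(\zeta_a+\xi[p_a]-y_a)^2 .$$
We claim that for $\epsilon=1/M$ and $M\ge3$,
$$c\,M^{-n}\Gamma(M)\le Y_\star\le C\,M^{-n}\Gamma(M),\tag{7}$$
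with constants independent of $M$.

For the upper bound, unit energy forces $|\xi[p]|\le1$, $|\zeta_a|\le3$ and $|\zeta_a+\xi[p_a]-y_a|\le\epsilon$. Fix $\zeta$ and a translate of $3\epsilon\mathbb Z^n$. The points $\xi$ of this translate with energy at most one take at most $M$ values in each coordinate. Two of them that agree on $J_a$ differ by at most $2\epsilon$ at $p_a$, so they agree there too. They therefore form a code. Integrating over the translates and over $\zeta$ gives the bound.

For the lower bound, split $[0,c]$ into $M$ equal cells and take a largest code. Let $y_a$ be $\zeta_a$ plus the center of the cell that the code predicts for $\xi[p_a]$, using an arbitrary cell if there is no prediction. For small $c$, the energy is at most one whenever the cells of $\xi$ form a codeword and all $|\zeta_a|\le c$. This proves (7).

*From entropy functions to codes.* We may assume that $h$ is monotone and $h(\emptyset)=0$, since otherwise it is not almost entropic. Put $\bar h=h([m])$. For each $I\subseteq[m]$, create a block $Z_I$ of $h(I)$ variables and a block $Z_I'$ of $\bar h-h(I)$ variables. Write $X_i=Z_{\{i\}}$ and $X_I=(X_i)_{i\in I}$. Omitting trivial requirements, demand that

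- $Z_I$ determines $X_I$;
- $(X_I,Z_I')$ determines all the variables.

The case $I=\emptyset$ gives $\Gamma(M)\le M^{\bar h}$. We show that $\limsup_M\log_M\Gamma(M)=\bar h$ if and only if $h$ is almost entropic.

Suppose a code has size $M^{\bar h-\delta}$. A uniform codeword satisfies
$$h(I)-\delta\le\mathsf H(X_I)/\log_2M\le h(I),$$
by the second and first requirements respectively. If $\delta$ can be made arbitrarily small, the cone property shows that $h$ is almost entropic.

Conversely, suppose $h$ is almost entropic. Take random variables with rational probabilities whose joint entropies are within $\delta$ of $h$. Let $\mathcal C$ be their joint type class of length $\nu$, and put $M=2^\nu$. The projection of $\mathcal C$ onto the variables in $I$ is a type class, and its fibers have equal size by permutation symmetry. For large admissible $\nu$, we have $|\mathcal C|\ge M^{\bar h-2\delta}$. The projection has size at most $M^{h(I)+3\delta}$, and each fiber has size at most $M^{\bar h-h(I)+3\delta}$.

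Encode the projection injectively by $Z_I$ together with an overflow symbol. Encode the position within the fiber by $Z_I'$ together with another overflow symbol. Each overflow needs at most $\lceil M^{3\delta}\rceil$ values. Keep the elements of $\mathcal C$ that have the most frequent tuple of overflows. Their encodings form a code of size at least $M^{\bar h-O(2^m\delta)}$. Let $\delta\to0$.

By (7), $h$ is almost entropic exactly when the limit superior in the theorem equals $\bar h-n$. ∎

## 5 Concluding Remarks

For regular systems on subexponentially growing graphs, and above a size-independent radius, the best volume of a fixed local controller is a determinant up to a factor close to one. That determinant can be approximated locally, and it detects losses that $Y_c$ does not. Exponential growth can make nonlinear controllers much better, and weak actuators make the asymptotics undecidable.

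Theorem 1 leaves two regimes open. Its threshold depends on the horizon and has not been optimized, so it says little about long horizons. It also excludes a finite communication speed with no actuation delay, since then $\rho=0$. Proposition 2 remains valid in both regimes and can be checked on a given system.

## Appendix A: Proof of Lemma 3

We use the exponential weights of Combes and Thomas [21]. Fix $i$ and let $Z=\operatorname{diag}(e^{-\alpha d(i,j)})_j$. If an $N\times N$ matrix $X$ has range $w$, the Schur test gives
$$\|Z^{-1}XZ-X\|\le(e^{\alpha w}-1)Lg(w)\|X\|.$$
Apply this to $F$, $F^\top$ and $W$. Since $\Sigma=F^{-1}W(F^\top)^{-1}$ and $\|F^{-1}\|$ is bounded, there is $\alpha=\alpha(L,g)>0$ such that
$$\|Z^{-1}(I-\Sigma/\Lambda)Z\|\le\vartheta:=1-\tfrac12\Lambda^{-2}.$$
The map $\mathcal P$ commutes with right multiplication by $Z$ and does not increase the Frobenius norm. Hence $\|(\mathcal R\Delta)Z\|_F\le\vartheta\|\Delta Z\|_F$. It follows that
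$$\|(\mathcal R^k\Delta)e_i\|\le\vartheta^k\|\Delta Z\|_F\le\vartheta^k|\Delta|_\infty\Big(L\sum_{s\ge0}g(s)e^{-2\alpha s}\Big)^{1/2}\le C\vartheta^k|\Delta|_\infty .$$
The norm $|\Delta|_*=\sup_{k\ge0}\vartheta^{-k}|\mathcal R^k\Delta|_\infty$ has the required properties. ∎

## Appendix B: Proof of Lemma 4

Put $\nu=\sqrt{q/k}$. For weights $t_\ell\in[0,1]$, define
$$d_p=\max\Big(k,\sum_{\ell\ni p}t_\ell X_\ell[p,p]\Big),\qquad m_\ell=t_\ell\sum_{p\in\ell}\frac{X_\ell[p,p]}{d_p}.$$
Maximize $\sum_\ell t_\ell$ subject to $m_\ell\le\nu$ for all $\ell$. The feasible set is compact and contains zero.

Raising $t_\ell$ cannot increase $m_{\ell'}$ for $\ell'\ne\ell$. At a maximizer, $t_\ell<1$ therefore implies $m_\ell=\nu$. Since $\sum_\ell m_\ell\le n$, at most $n/\nu$ lines have $t_\ell<1$.

Let $\mathsf D=\operatorname{diag}(d_p)$ and $S=\mathsf D^{-1/2}(\sum_\ell t_\ell X_\ell)\mathsf D^{-1/2}$. Its diagonal satisfies
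$$0\le1-S[p,p]\le k^{-1}\#\{\ell\ni p:t_\ell<1\}\le1.$$
Hence $\sum_p(1-S[p,p])^2\le qn/(k\nu)=n\nu$.

Each off-diagonal entry of $S$ comes from at most one line, and $X_\ell[p,p']^2\le X_\ell[p,p]X_\ell[p',p']$. Thus
$$\sum_{p\ne p'}S[p,p']^2\le\sum_\ell m_\ell^2\le n\nu .$$
So $\|S-I\|_F^2\le2n\nu$, and at most $8n\nu$ eigenvalues of $S$ are below $1/2$.

Finally, $k^{-1}\sum_\ell X_\ell\succeq k^{-1}\mathsf D^{1/2}S\mathsf D^{1/2}$. The right side has the same eigenvalues as $k^{-1}S^{1/2}\mathsf DS^{1/2}$, which is at least $S$. ∎

## Appendix C: Proof of Lemma 5

The monomials $X_1^{a_1}X_2^{a_2}X_3^{a_3}$ with $0\le a_i<q$ form a basis of the functions on $\mathbb F^3$. Restrict one to a line with parameter $t$. In characteristic two, only powers $t^e$ with $e=a_1'+a_2'+a_3'$ appear, where the binary digits of $a_i'$ are dominated by those of $a_i$.

The sum $\sum_{t\in\mathbb F}t^e$ vanishes unless $e$ is a positive multiple of $q-1$. The possible multiples are $q-1$, $2q-2$ and $3q-3$. Each has digit 1 in all of the positions $2,\dots,s-1$.

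Suppose all three $a_i$ have digit 0 in positions $j$ and $j+1$, for some $2\le j\le s-2$. Then $e\bmod2^{j+2}<3\cdot2^j$, so $e$ cannot have digit 1 in both positions. Such a monomial sums to zero on every line.

There are $\lfloor(s-2)/2\rfloor$ disjoint pairs of consecutive positions among $2,\dots,s-1$. Hence at most a fraction $(63/64)^{\lfloor(s-2)/2\rfloor}\le2q^{-1/100}$ of the monomials lie outside the kernel. ∎
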